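\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[mathscr]{eucal}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rm}{\mathbb{R}^m}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\df}{\coloneqq}
\newcommand{\Ag}{\mathscr{A}}
\newcommand{\fI}{\mathfrak{I}_\alpha}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\cK}{\mathscr{K}}
\newcommand{\tUsm}{\widetilde{\mathfrak{U}}_{\mathrm{sm}}}
\newcommand{\Ust}{\mathfrak{U}^{*}_{\mathrm{sm}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tvn}[1]{\bigl\lVert#1\bigr\rVert_{\mathsf{TV}}}

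\title{A short proof of uniform polynomial ergodicity for
$\alpha$-stable--driven SDEs arising in multiclass many-server queues
with positive safety staffing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the controlled stochastic differential equations (SDEs), driven by
a symmetric $\alpha$-stable process with $\alpha\in(1,2)$, that approximate
multiclass many-server queues with heavy-tailed arrivals. A theorem of
Arapostathis, Hmedi, Pang and Sandri\'c states that, under positive safety
staffing, the solution converges to equilibrium in total variation at rate
$t^{1-\alpha+\epsilon}$, uniformly over the stationary Markov controls with
locally Lipschitz drift. We give a short, self-contained proof of this theorem,
after two necessary corrections to its printed statement. The proof uses no
irreducibility, no Feller property and no general ergodic theorem. Under the
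same hypotheses, one more test function removes the $\epsilon$. When there is
no abandonment, it also gives a lower bound of the same order $t^{1-\alpha}$.
\end{abstract}

\section{Introduction}

A multiclass many-server queue with heavy-tailed arrivals is described, in a
modified Halfin--Whitt regime, by an SDE with additive $\alpha$-stable noise,
$\alpha\in(1,2)$, whose drift depends on the scheduling policy
\cite{PW10,APS19}. Suppose that the safety staffing is positive. A large
workload then drains under every work-conserving policy, but in the absence of
abandonment it does so at a bounded speed, and convergence to equilibrium is
slow.

For constant controls, Arapostathis, Pang and Sandri\'c \cite{APS19} showed
that the rate of convergence without abandonment is $t^{1-\alpha}$, up to an
arbitrarily small error in the exponent. For Markovian queues, stability under
all work-conserving policies is due to Gamarnik and Stolyar \cite{GS12}, and a
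Lyapunov function common to all these policies was constructed in \cite{AHP18}.
Building on this work, Arapostathis, Hmedi, Pang and Sandri\'c
\cite[Theorem~2]{AHPS} obtained the rate $t^{1-\alpha+\epsilon}$ uniformly over
the Markov controls with locally Lipschitz drift. They also gave a nearly
matching lower bound when there is no abandonment \cite[Theorem~4]{AHPS}.
Convergence in Wasserstein distance is studied in \cite{SAP}.

The proof of \cite[Theorem~2]{AHPS} combines four earlier results: the drift
inequalities of \cite[Lemma~2.1]{AHP18}, an estimate of the nonlocal operator
drawn from \cite[Proposition~5.1]{ABC16}, the irreducibility theorem
\cite[Theorem~3.1]{APS19}, and the subgeometric ergodic theorem
\cite[Theorem~3.2]{DFG09}. In this paper we prove the theorem
(Theorem~\ref{T1} below) without any of them. We quote only It\^o's formula,
the existence of maximal couplings, and textbook properties of one-dimensional
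stable laws.

The four results are replaced as follows. We move the kink of the Lyapunov
function far into the negative half-line, and the drift estimate becomes a
one-line inequality in which the control does not appear. The nonlocal term is
bounded by scaling and the mean value theorem. A short-time comparison with the
driving noise shows that transition probabilities overlap on bounded sets.
Finally, a one-step coupling and an induction of a few lines give the
existence and uniqueness of the invariant measure together with the rate.
Every constant is visibly independent of the control. This point needs an
argument, because the constant supplied by \cite{DFG09} depends on a
minorization condition, and irreducibility under each separate control does not
make that condition uniform.

Two corrections to the printed statement of \cite[Theorem~2]{AHPS} are needed.
The weight $\abs{x}$ must read $1+\abs{x}$, and the Lyapunov function must be
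rescaled. Remark~\ref{R1} shows that the statement fails otherwise. Neither
correction affects the hypotheses, the rate, or its uniformity. In
Theorem~\ref{T2} we go further and remove $\epsilon$ from the upper bound and,
when there is no abandonment, from the lower bound.

Several of the ideas are borrowed. The combination of workload and idleness in
the Lyapunov function comes from \cite{GS12,AHP18}, and a dilation is used in
\cite{AHP18} and \cite[Section~4]{AHPS} to control second derivatives.
Time-dependent Lyapunov functions appear in \cite{DFG09}. Treating the drift as
a perturbation of stable noise is classical \cite{BJ07}, and so is the use of a
local Dobrushin condition in place of irreducibility \cite{Kulik}. The weighted
discrete distance in Lemma~\ref{L4} is that of Hairer and Mattingly
\cite{HM11}. Subgeometric bounds by coupling or contraction can be found in
\cite{DMS07,But14,Hairer,CM23,QBG}. The closest of these to Lemma~\ref{L4} are
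\cite[Lemma~4.3 and Theorem~4.4]{CM23} and \cite[Theorem~1]{QBG}. Both use a
contraction inequality with no exceptional set, and both obtain the invariant
measure from a Cauchy sequence. They derive rates by interpolation and by a
sequence of drift inequalities, respectively, and our induction replaces that
step. The lower bound compares tails, following \cite[Theorem~5.1]{Hairer}; see
\cite{BM24} for general criteria of this kind.

\subsection{Organization of the paper}
Section~\ref{S2} describes the SDE and lists the standard facts we use.
Section~\ref{S3} contains the complete proof of the main theorem. The exact
rate is derived in Section~\ref{S4}, which is not needed for that proof.

\subsection{Notation}
We write $e=(1,\dotsc,1)\in\Rm$, and $e_1,\dotsc,e_m$ for the standard basis.
The Euclidean and $\ell^1$ norms are $\abs{\,\cdot\,}$ and
$\norm{\,\cdot\,}_1$. Positive and negative parts $x^\pm$ are taken
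coordinatewise. The open ball with center $x$ and radius $r$ is $\sB_r(x)$, and
$\sB_r\df\sB_r(0)$. The Lebesgue measure of a Borel set $E$ is $\abs{E}$. For
probability measures we set
$\norm{\rho-\rho'}_{\mathsf{TV}}\df\sup_E\abs{\rho(E)-\rho'(E)}$. The letters
$c$ and $C$ denote positive constants that may change from line to line. They
may depend on the parameters of the model and on the exponent $p$, but
\emph{never on the control}, the time, or the initial state.

\section{The model}\label{S2}

We study the SDE
\begin{equation}\label{E-sde}
\D X_t \,=\, b(X_t,U_t)\,\D t+\D\hat A_t\,,\qquad X_0=x\in\Rm\,,
\end{equation}
under the hypotheses of \cite{AHPS}, which are as follows.
\begin{enumerate}
\item[(A1)] The control takes values in
$\Delta\df\{u\in\RR^m_+\colon\langle e,u\rangle=1\}$, and
\begin{equation}\label{E-drift}
b(x,u)\,=\,-\frac{\beta}{m}Me-M\bigl(x-\langle e,x\rangle^+u\bigr)
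-\langle e,x\rangle^+\Gamma u\,.
\end{equation}
Here $M$ and $\Gamma$ are diagonal matrices whose entries are the service rates
$\mu_i>0$ and the abandonment rates $\gamma_i\ge0$, respectively.
\item[(A2)] The coordinates of $\hat A$ are independent symmetric
$\alpha$-stable processes, $\alpha\in(1,2)$. Thus the L\'evy measure $\nu$ of
$\hat A$ is carried by the coordinate axes, with density
$\xi_i\abs{y_i}^{-1-\alpha}$, $\xi_i>0$, on the $i$th axis.
\end{enumerate}
The parameter $\beta$ is the \emph{safety staffing}, and \emph{we assume
$\beta>0$ throughout}. As observed in \cite{AHPS}, a drift with a general
constant term $\ell$ reduces to \eqref{E-drift}, with
$\beta=-\langle e,M^{-1}\ell\rangle$, after a translation by
$\frac\beta me+M^{-1}\ell$.

A stationary Markov control is a Borel map $v$ from
$\cK_+\df\{x\colon\langle e,x\rangle>0\}$ to $\Delta$, applied as $U_t=v(X_t)$.
Off $\cK_+$ the drift does not depend on the control. We put
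$b_v(x)\df b(x,v(x))$, so that $\abs{b_v(x)}\le C(1+\abs{x})$. Let $\Ust$ be
the set of such controls for which \eqref{E-sde} has weak solutions, one for
each $x$, that form a time-homogeneous Markov process. We denote its transition
probability by $P^v_t$ and its expectation by $\Exp^v_x$. The set $\Ust$
contains the class $\tUsm$ used in \cite{AHPS}, namely the controls for which
$b_v$ is locally Lipschitz. Indeed, for these $X-\hat A$ solves a well-posed
ordinary differential equation, path by path.

For $u\in\Delta$ let
\begin{equation*}
\Ag^uf(x)\,\df\,\langle b(x,u),\nabla f(x)\rangle+\fI f(x)\,,\qquad
\fI f(x)\,\df\int\bigl(f(x+y)-f(x)-\langle y,\nabla f(x)\rangle\bigr)\,\nu(\D y)\,,
\end{equation*}
and define $\Ag^v$ by taking $u=v(x)$. We use three standard facts.

\smallskip\noindent\emph{It\^o's formula.}
If $F(s,x)$ is of class $C^{1,2}$ and grows at most like $\abs{x}^p$ for some
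$p<\alpha$, then $F(t,X_t)-\int_0^t(\partial_s+\Ag^v)F(s,X_s)\,\D s$ is a local
martingale. Suppose also that $F\ge0$ and $(\partial_s+\Ag^v)F\le a-G$, for a
constant $a\ge0$ and a Borel function $G\ge0$. Then localization and Fatou's
lemma give
\begin{equation}\label{E-Ito}
\Exp^v_x\bigl[F(t,X_t)\bigr]+\int_0^tP^v_sG(x)\,\D s\,\le\,F(0,x)+at\,.
\end{equation}

\smallskip\noindent\emph{Stable laws} \cite[Chapter~1]{ST94}.
A nondegenerate symmetric $\alpha$-stable law on $\RR$ is a mixture of centered
Gaussians. Its density is smooth, positive, even, and decreasing on $\RR_+$,
and its tail is asymptotic to $cr^{-\alpha}$. Hence the density $k$ of
$\hat A_1$, a product of such densities, is smooth and positive, with
$\nabla k\in L^1(\Rm)$. Also, $\hat A_t$ has the law of $t^{1/\alpha}\hat A_1$.

\smallskip\noindent\emph{Coupling.}
Let $d_t(x,y)\df\norm{P^v_t(x,\cdot\,)-P^v_t(y,\cdot\,)}_{\mathsf{TV}}$. This
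function is Borel in $(x,y)$, nonincreasing in $t$, and at most $1$. By the
Chapman--Kolmogorov equation, every coupling $(X',Y')$ of $P^v_s(x,\cdot\,)$
and $P^v_s(y,\cdot\,)$ satisfies
\begin{equation}\label{E-coup}
d_{s+t}(x,y)\,\le\,\Exp\bigl[d_t(X',Y')\bigr]\,.
\end{equation}
There is always a \emph{maximal} coupling, that is, one with
$\Prob(X'\ne Y')=d_s(x,y)$.

\section{Uniform ergodic properties}\label{S3}

We begin with a Lyapunov function of linear growth.

\begin{definition}\label{D1}
Fix $\delta\in(0,1]$ with $\delta\bigl(\frac{\gamma_i}{\mu_i}-1\bigr)\le1$ for
all $i$. Fix a positive convex function $\phi\in C^2(\RR)$ with $\phi'=-\delta$
on $(-\infty,-3]$ and $\phi'=1$ on $[-1,\infty)$. For $L>0$ let
\begin{equation*}
W_L(x)\,\df\,L\sum_{i=1}^m\frac{\phi(x_i/L)}{\mu_i}\,.
\end{equation*}
\end{definition}

Each $W_L$ is Lipschitz, and lies between two positive multiples of
$1+\abs{x}$.

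\begin{lemma}\label{L1}
There are $L,\Lambda>0$ and a bounded set, outside of which
$W\df\Lambda W_L$ satisfies
\begin{equation}\label{EL1}
\Ag^uW(x)\,\le\,-\bigl(1+\beta+\norm{x^-}_1\bigr)\qquad\forall\,u\in\Delta\,.
\end{equation}
In addition, $W\ge2$ on $\Rm$, and $\Ag^uW\le C$ on $\Rm\times\Delta$.
\end{lemma}

\begin{proof}
Since $\phi'$ and $\phi''$ are bounded and $\alpha\in(1,2)$, the function
$\fI W_1$ is bounded. By scaling, $\fI W_L(x)=L^{1-\alpha}(\fI W_1)(x/L)$. So
we may fix $L\ge\beta$ with $\fI W_L\le\beta/2$.

Write $\phi'(x_i/L)=1-g_i$. This number lies in $[-\delta,1]$, so
$(1-g_i)\bigl(1-\frac{\gamma_i}{\mu_i}\bigr)\le1$, as one checks at the two
endpoints. Therefore
\begin{equation}\label{PL1}
\begin{aligned}
\langle b(x,u),\nabla W_L(x)\rangle
&\,=\,\sum_i(1-g_i)\Bigl(-\tfrac\beta m-x_i
+\bigl(1-\tfrac{\gamma_i}{\mu_i}\bigr)\langle e,x\rangle^+u_i\Bigr)\\
&\,\le\,-\beta+\langle e,x\rangle^-+\sum_ig_i\bigl(x_i+\tfrac\beta m\bigr)\,.
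\end{aligned}
\end{equation}
Each term of the last sum is nonpositive, because $g_i\ge0$, and $g_i=0$ unless
$x_i<-L$. The sum is also at most $C-(1+\delta)\norm{x^-}_1$, because
$g_i=1+\delta$ when $x_i\le-3L$. Since
$\langle e,x\rangle^-=(\norm{x^-}_1-\norm{x^+}_1)^+$, we obtain, with
$r_0\df2C/\delta$,
\begin{equation*}
\Ag^uW_L(x)\,\le\,
\begin{cases}
-\frac\beta2-\frac\delta2\norm{x^-}_1&\text{if }\norm{x^-}_1\ge r_0\,,\\[3pt]
-\frac\beta2&\text{if }\norm{x^-}_1\le r_0\le\norm{x^+}_1\,.
\end{cases}
\end{equation*}
The remaining points form a bounded set, on which $\Ag^uW_L\le r_0$. Any
sufficiently large $\Lambda$ now has the stated properties.
\end{proof}

From now on $W$ is the function in Lemma~\ref{L1}. Let
$\Phi\in C^2([2,\infty))$, and let $\omega$ be a nondecreasing modulus of
continuity for $\Phi'$. Whenever the integral below is finite, we have
\begin{equation}\label{E-chain}
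\Ag^u(\Phi\circ W)\,\le\,\Phi'(W)\,\Ag^uW+C\int_0^\infty\omega(r)\,r^{-\alpha}\,\D r\,,
\end{equation}
with $C$ independent of $\Phi$. To see this, note that
$\Ag^u(\Phi\circ W)-\Phi'(W)\Ag^uW$ equals, at the point $x$,
\begin{equation*}
\int\Bigl(\Phi\bigl(W(x+y)\bigr)-\Phi\bigl(W(x)\bigr)
-\Phi'\bigl(W(x)\bigr)\bigl(W(x+y)-W(x)\bigr)\Bigr)\,\nu(\D y)\,.
\end{equation*}
By the mean value theorem the integrand is at most
$\lambda\abs{y}\,\omega(\lambda\abs{y})$ in absolute value, where $\lambda$ is
the Lipschitz constant of $W$.

\begin{lemma}\label{L2}
For each $p\in(1,\alpha)$ there is a constant $C_0=C_0(p)>0$ such that
\begin{equation}\label{EL2A}
\Ag^u(W-s)^p\,\le\,C_0-p\bigl(1+\beta+\norm{x^-}_1\bigr)(W-s)^{p-1}
\quad\text{on }\Rm\times\Delta
\end{equation}
for all $s\in[0,1]$. Moreover, for all $v\in\Ust$ and $t\ge0$,
\begin{equation}\label{EL2B}
P^v_tW^p\,\le\,W^p+C_0t\,,\qquad\text{and}\qquad
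P^v_1W^p\,\le\,W^p-W^{p-1}+C_0\,.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{E-chain} with $\Phi(w)=(w-s)^p$ and
$\omega(r)=p\,(r\wedge r^{p-1})$. The integral converges because $p<\alpha<2$,
so \eqref{EL2A} follows from Lemma~\ref{L1}. By \eqref{EL2A}, we may use
\eqref{E-Ito} with $a=C_0$ and $G=0$, both for $F=W^p$ and for
$F(s,\cdot\,)=(W-1+s)^p$, $s\in[0,1]$. This gives \eqref{EL2B}, since
$(W-1)^p\le W^p-W^{p-1}$.
\end{proof}

The next lemma takes the place of irreducibility. Its proof exploits the fact
that over a short time $h$ the noise, of size $h^{1/\alpha}$, dominates the
drift.

\begin{lemma}\label{L3}
For each $R>0$ there is $\eta>0$ such that $d_1\le1-\eta$ on
$\sB_R\times\sB_R$ for all $v\in\Ust$.
\end{lemma}

\begin{proof}
Let $h\in(0,1]$, let $f\in C_c^\infty(\Rm)$ with $0\le f\le1$, and put
$F(s,x)\df\Exp[f(x+\hat A_{h-s})]$. Then $(\partial_s+\fI)F=0$ and
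$\abs{\nabla F(s,\cdot\,)}\le(h-s)^{-1/\alpha}\norm{\nabla k}_{L^1}$. Since
$\Ag^vW\le C$, we also have
$\Exp^v_x\abs{b_v(X_s)}\le CP^v_sW(x)\le CW(x)$ for $s\le1$, by \eqref{E-Ito}.
It\^o's formula and dominated convergence yield
\begin{equation*}
\bigl|P^v_hf(x)-\Exp[f(x+\hat A_h)]\bigr|
\,=\,\biggl|\Exp^v_x\int_0^h\langle b_v(X_s),\nabla F(s,X_s)\rangle\,\D s\biggr|
\,\le\,CW(x)\,h^{1-1/\alpha}\,.
\end{equation*}
By regularity of Borel measures, it follows that for every Borel set $E$,
\begin{equation}\label{PL3A}
\bigl|P^v_h(x,E)-\Prob(x+\hat A_h\in E)\bigr|\,\le\,CW(x)\,h^{1-1/\alpha}\,.
\end{equation}

Let $\kappa\df\abs{\sB_1}\inf_{\sB_3}k>0$, $r\df R/N$, and $h\df r^\alpha$.
Since $\alpha>1$, we can fix the integer $N$ so large that $Nh\le1$ and the
right-hand side of \eqref{PL3A} is at most $\kappa/4$ on $\sB_R$. By scaling,
the density of $x+\hat A_h$ is at least $\kappa/\abs{\sB_r}$ on $\sB_{3r}(x)$.
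Hence
\begin{equation}\label{PL3B}
P^v_h(x,E)\,\ge\,\kappa\,\frac{\abs{E\cap\sB_{3r}(x)}}{\abs{\sB_r}}-\frac\kappa4
\qquad\forall\,x\in\sB_R\,.
\end{equation}
If $x\in\sB_{(j+1)r}$ with $1\le j<N$, then $\sB_{jr}\cap\sB_{3r}(x)$ contains
$\sB_r\bigl(\frac{j-1}{j+1}x\bigr)$, and so $P^v_h(x,\sB_{jr})\ge\kappa/2$.
Iterating, we get $P^v_{(N-1)h}(x,\sB_r)\ge(\kappa/2)^{N-1}$ for $x\in\sB_R$.

If $x,y\in\sB_r$, then $\sB_r\subset\sB_{3r}(x)\cap\sB_{3r}(y)$, and
\eqref{PL3B} gives $P^v_h(x,E^c)+P^v_h(y,E)\ge\kappa/2$ for every $E$. In other
words, $d_h\le1-\kappa/2$ on $\sB_r\times\sB_r$. Using the independent coupling
at time $(N-1)h$ in \eqref{E-coup}, we conclude that
$d_1\le d_{Nh}\le1-(\kappa/2)^{2N-1}$ on $\sB_R\times\sB_R$.
\end{proof}

Lemmas~\ref{L2} and~\ref{L3} bound the rate at which the initial state is
forgotten.

\begin{lemma}\label{L4}
Let $p\in(1,\alpha)$. For all $v\in\Ust$, $t\ge1$, and $x,y\in\Rm$,
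\begin{equation}\label{EL4}
d_t(x,y)\,\le\,C\,\bigl(W^p(x)+W^p(y)\bigr)\,t^{-p}\,.
\end{equation}
\end{lemma}

\begin{proof}
Put $S(x,y)\df W^p(x)+W^p(y)$ and $q\df1-1/p$, so that
$S^q\le W^{p-1}(x)+W^{p-1}(y)$. By Lemma~\ref{L3} there is $\eta>0$ with
$d_1\le1-\eta$ on the bounded set $\{S^q\le4C_0\}$. Let $K\df2C_0/\eta$, and
\begin{equation*}
D(x,y)\,\df\,\bigl(S(x,y)+K\bigr)^{1/p}\,\Ind_{\{x\ne y\}}\,.
\end{equation*}
Fix $x\ne y$, omit the argument $(x,y)$, and let $(X',Y')$ be a maximal
coupling of $P^v_1(x,\cdot\,)$ and $P^v_1(y,\cdot\,)$. By \eqref{EL2B},
\begin{equation*}
\Exp\bigl[D^p(X',Y')\bigr]\,\le\,S-S^q+2C_0+Kd_1\,\le\,D^p-\tfrac12S^q\,.
\end{equation*}
The second inequality holds because either $2C_0\le\frac12S^q$ or
$2C_0+Kd_1\le K$. Since $S\ge1$, we have $D^{p-1}\le(1+K)S^q$. Thus, with
$\theta\df\frac1{2p(1+K)}<1\le D$, convexity gives
\begin{equation}\label{PL4A}
\Exp\bigl[D^p(X',Y')\bigr]\,\le\,D^p-p\,\theta D^{p-1}\,\le\,(D-\theta)^p\,.
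\end{equation}

We show by induction on $n\ge1$ that
\begin{equation}\label{PL4B}
d_n\,\le\,\Bigl(\frac{D}{\theta n}\Bigr)^p\qquad\text{on }\Rm\times\Rm\,.
\end{equation}
This is trivial on the diagonal and wherever $D\ge\theta n$, which settles the
case $n=1$. Assume it holds for $n$, and let $x\ne y$ with
$D(x,y)<\theta(n+1)$. Then \eqref{E-coup} and \eqref{PL4A} give
\begin{equation*}
d_{n+1}(x,y)\,\le\,\Exp\bigl[d_n(X',Y')\bigr]
\,\le\,\Bigl(\frac{D-\theta}{\theta n}\Bigr)^p
\,\le\,\Bigl(\frac{D}{\theta(n+1)}\Bigr)^p\,.
\end{equation*}
This proves \eqref{PL4B}, and \eqref{EL4} follows from
$d_t\le d_{\lfloor t\rfloor}$.
\end{proof}

We can now prove the main theorem. It covers all controls in $\Ust$, and in
particular those in $\tUsm$.

\begin{theorem}\label{T1}
Assume \textup{(A1)}, \textup{(A2)}, and $\beta>0$.
\begin{enumerate}
\item[\textup{(a)}] For each $p\in(1,\alpha)$ there is a constant $C_0(p)$ such
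that
\begin{equation}\label{ET1A}
\Ag^uW^p(x)\,\le\,C_0(p)-p\Bigl(\frac\beta{2m}+\delta\norm{x^-}_1\Bigr)W^{p-1}(x)
\qquad\forall\,(x,u)\in\Rm\times\Delta\,.
\end{equation}
\item[\textup{(b)}] For each $v\in\Ust$, the solution of \eqref{E-sde} has
exactly one invariant probability measure $\pi_v$.
\item[\textup{(c)}] For each $\epsilon\in(0,\alpha)$ there is a constant
$C_1(\epsilon)$ such that, for all $v\in\Ust$, $t\ge0$, and $x\in\Rm$,
\begin{equation}\label{ET1B}
\tvn{P^v_t(x,\cdot\,)-\pi_v}\,\le\,
C_1(\epsilon)\,(t\vee1)^{1+\epsilon-\alpha}\,(1+\abs{x})^{\alpha-\epsilon}\,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{EL2A} with $s=0$.

Let $p\in(1,\alpha)$ and $0\le s\le1\le t$. By \eqref{EL4} and \eqref{EL2B},
\begin{equation*}
\tvn{P^v_{t+s}(x,\cdot\,)-P^v_t(x,\cdot\,)}
\,\le\,\int d_t(y,x)\,P^v_s(x,\D y)\,\le\,CW^p(x)\,t^{-p}\,.
\end{equation*}
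Summing over the times $t,t+1,\dotsc$, and using $p>1$, we obtain
\begin{equation}\label{PT1}
\tvn{P^v_T(x,\cdot\,)-P^v_t(x,\cdot\,)}\,\le\,CW^p(x)\,t^{1-p}
\qquad\forall\,T\ge t\ge1\,.
\end{equation}
Hence $P^v_t(x,\cdot\,)$ converges in total variation to a probability measure
$\pi_v$, which does not depend on $x$ by \eqref{EL4}. Letting $t\to\infty$ in
$P^v_tP^v_s=P^v_{t+s}$ shows that $\pi_v$ is invariant. Any invariant
probability measure $\pi$ satisfies
$\pi(E)=\int P^v_t(x,E)\,\pi(\D x)\to\pi_v(E)$, so $\pi=\pi_v$. This proves (b).

If $\epsilon<\alpha-1$ and $t\ge1$, we get \eqref{ET1B} by taking
$p=\alpha-\epsilon$ and letting $T\to\infty$ in \eqref{PT1}. In the other cases
it holds as soon as $C_1(\epsilon)\ge1$.
\end{proof}

\begin{remark}\label{R1}
Apart from the larger class of controls, Theorem~\ref{T1} differs from
\cite[Theorem~2]{AHPS} in two places. First, the bound corresponding to
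\eqref{ET1B} is printed there with $\abs{x}$ instead of $1+\abs{x}$. At $x=0$
this would force $P^v_t(0,\cdot\,)$ to be the point mass at $0$ for all $t$,
contrary to \eqref{PL3A}.

Second, \eqref{ET1A} is stated there with $W$ replaced by
\begin{equation*}
V(x)\,\df\,\sum_i\frac{\psi(x_i)+\delta\psi(-x_i)}{\mu_i}+\frac{m}{\min_i\mu_i}\,,
\end{equation*}
where $\psi\in C^2(\RR)$ is convex, $\psi(t)=-\frac12$ for $t\le-1$, and
$\psi(t)=t$ for $t\ge0$. In Definition~\ref{D1} we may take
$\phi(t)=\psi(t+2)+\delta\psi(-t-2)+\text{const}$, with the constant chosen so
that
\begin{equation*}
W(x)\,=\,\Lambda L\,V(2e+x/L)\,.
\end{equation*}
So (a) holds for the function of \cite{AHPS}, and for every $\delta$ allowed
there, after an affine change of variable and multiplication by a constant.

It does not hold for $V$ itself. By convexity, $\fI V\ge0$ and
$\Ag^uV^p\ge pV^{p-1}\Ag^uV$. At $x=-re$ with $r\ge1$, we have
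$\Ag^uV(x)\ge\delta\beta-\delta\norm{x^-}_1$, which contradicts the printed
inequality as $r\to\infty$. A constant factor alone does not always repair it.
Let $m\ge2$, $\Gamma=0$, $u=e_1$, and $x=re_1$. Then
$b(x,u)=-\frac\beta mMe$, and the jumps along the second axis give
$\Ag^uV(x)\ge-\beta+c\,\xi_2/\mu_2$, where $c>0$ depends only on $\alpha$ and
$\psi$. For large $\xi_2$ it follows that $\Ag^uV^p(re_1)\to+\infty$.
\end{remark}

\section{The exact rate of convergence}\label{S4}

A second application of \eqref{E-chain} bounds the tails of both $\pi_v$ and
$P^v_t(x,\cdot\,)$. Fix $R_0$ such that \eqref{EL1} holds on $\{W\ge R_0\}$.

\begin{lemma}\label{L5}
Let $v\in\Ust$, $t\ge0$, $x\in\Rm$, and $R\ge R_0\vee W(x)$. Then
\begin{equation}\label{EL5}
P^v_t\bigl(x,\{W\ge3R\}\bigr)\,\le\,Ct\,R^{-\alpha}\,,\qquad\text{and}\qquad
\pi_v(W\ge r)\,\le\,Cr^{1-\alpha}\quad\forall\,r>0\,.
\end{equation}
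\end{lemma}

\begin{proof}
Fix a convex $\chi\in C^2(\RR)$ with $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on
$[2,\infty)$. Apply \eqref{E-chain} with $\Phi(w)=R\chi(w/R)$ and
$\omega(r)=C\bigl(1\wedge\frac rR\bigr)$. In view of \eqref{EL1}, this gives
$\Ag^u(\Phi\circ W)\le CR^{1-\alpha}-\Ind_{\{W\ge2R\}}$. Since $\Phi(W(x))=0$
and $\Phi\ge R$ on $[3R,\infty)$, we obtain from \eqref{E-Ito} that
\begin{equation*}
R\,P^v_t\bigl(x,\{W\ge3R\}\bigr)+\int_0^tP^v_s\bigl(x,\{W\ge2R\}\bigr)\,\D s
\,\le\,Ct\,R^{1-\alpha}\,.
\end{equation*}
The first bound follows. Taking $x=0$, dividing by $t$, and letting
$t\to\infty$ gives the second bound for $r\ge2(R_0\vee W(0))$. For smaller $r$
it holds after enlarging $C$.
\end{proof}

\begin{theorem}\label{T2}
Assume \textup{(A1)}, \textup{(A2)}, and $\beta>0$. There are positive
constants $C_2$ and $c_2$ such that, for all $v\in\Ust$, $t\ge0$, and
$x\in\Rm$,
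\begin{equation}\label{ET2A}
\tvn{P^v_t(x,\cdot\,)-\pi_v}\,\le\,C_2\Bigl(\frac{1+\abs{x}}{t\vee1}\Bigr)^{\alpha-1}\,,
\end{equation}
and, if in addition $\Gamma v=0$ a.e.\ on $\cK_+$,
\begin{equation}\label{ET2B}
\tvn{P^v_t(x,\cdot\,)-\pi_v}\,\ge\,c_2\,\bigl(1+t+\abs{x}\bigr)^{1-\alpha}\,.
\end{equation}
\end{theorem}

\begin{proof}
The bound \eqref{ET2A} is trivial unless $t\ge W(x)$, so assume this. Apply
Lemma~\ref{L4} with $p=\frac{1+\alpha}2$. Since $d_t\le1$ and
$1\wedge z^p\le1\wedge z$ for $z\ge0$, we have
$d_t(x,y)\le\frac Ct\bigl(W(x)+(W(y)\wedge t)\bigr)$. By invariance and
\eqref{EL5},
\begin{align*}
\tvn{P^v_t(x,\cdot\,)-\pi_v}&\,\le\,\int d_t(x,y)\,\pi_v(\D y)\\
&\,\le\,\frac Ct\biggl(W(x)+\int_0^t\pi_v(W\ge r)\,\D r\biggr)
\,\le\,C\Bigl(\frac{W(x)}t+t^{1-\alpha}\Bigr)\,.
\end{align*}
Both terms in the last bracket are at most $(W(x)/t)^{\alpha-1}$, which proves
\eqref{ET2A}.

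Now suppose that $\Gamma v=0$ a.e. If $\abs{E}=0$ and $t>0$, then \eqref{PL3A}
gives $P^v_t(x,E)\le Ch^{1-1/\alpha}P^v_{t-h}W(x)$, and this tends to $0$ as
$h\downarrow0$. So the process spends no time in a given null set. Let
$Y(x)\df\langle e,M^{-1}x\rangle$. By \eqref{E-drift},
$Y(b_v(x))=-\beta+\langle e,x\rangle^-\ge-\beta$ for a.e.\ $x$, and therefore
\begin{equation*}
Y(X_r)\,\ge\,Y(X_0)-\beta r+Y(\hat A_r)\qquad\text{a.s.}
\end{equation*}
Since $\abs{Y}\le CW$, by \eqref{EL5} there is $r_1\ge1$, independent of $v$,
with $\pi_v(Y\ge-r_1)\ge\frac12$. The variable $Y(\hat A_1)$ is symmetric
$\alpha$-stable and nondegenerate. Running the process for time $r\ge r_1$ from
$\pi_v$, we get
\begin{equation*}
\pi_v(Y\ge r)\,\ge\,\tfrac12\,\Prob\bigl(Y(\hat A_r)\ge(\beta+2)r\bigr)
\,=\,\tfrac12\,\Prob\bigl(Y(\hat A_1)\ge(\beta+2)r^{1-1/\alpha}\bigr)
\,\ge\,c\,r^{1-\alpha}\,.
\end{equation*}
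Take $r=a(1+t+\abs{x})$. For all sufficiently large $a$, independently of
$(v,t,x)$, the first bound in \eqref{EL5} applies with $R$ a fixed multiple of
$r$. It gives
\begin{equation*}
\pi_v(Y\ge r)-P^v_t\bigl(x,\{Y\ge r\}\bigr)
\,\ge\,c\,r^{1-\alpha}-Ct\,r^{-\alpha}\,\ge\,\Bigl(c-\frac Ca\Bigr)r^{1-\alpha}\,,
\end{equation*}
where $c$ and $C$ do not depend on $a$. Fixing such an $a$ with $a\ge2C/c$
proves \eqref{ET2B}.
\end{proof}

\begin{remark}
For $\epsilon\in(0,1)$ we have
$1+t+\abs{x}\le3\bigl(\frac{t\vee1}\epsilon+\abs{x}^{\alpha-\epsilon}\bigr)^{1/(1-\epsilon)}$.
Hence \eqref{ET2B} implies the lower bound in \cite[Theorem~4]{AHPS} for these
$\epsilon$. This includes the range $\epsilon\in(0,\alpha-1)$ treated in the
proof given there.
\end{remark}

\section{Concluding remarks}
Apart from its linear growth, the drift enters the upper bounds only through
\eqref{PL1}. This is why the control needs no regularity beyond the existence
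of a Markov solution. From the noise we used only scaling, the positivity and
smoothness of $k$, the integrability of $\nabla k$, and the tail of
$Y(\hat A_1)$. Theorems~\ref{T1} and~\ref{T2} therefore hold, with the same
proofs, for isotropic $\alpha$-stable noise with $\alpha\in(1,2)$. We have not
revisited the other results of \cite{AHPS}, which concern exponential
ergodicity under positive abandonment rates, service interruptions, and the
functional limit theorem.

\end{document}
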